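# The range of a distributed implementation for non-separable cost functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Aeyels and De Smet minimize a convex cost under $N$ constraints $Ay=b$ by applying a memoryless feedback $y=f(x)$, independent of $b$, to the system $\dot x=b-Ay$. For a separable cost this feedback is distributed. We ask how far each component of $f$ has to look when the cost is a sum of terms that couple neighboring variables. For generic strictly convex quadratic costs of this type, the smallest possible range lies between $\rho-1$ and $4\rho+1$, where $\rho$ is an explicit number determined by $A$ and the coupling pattern. The lower bound applies to all continuous feedbacks. For smooth strongly convex costs with a generic Hessian at a nominal optimum, and for $b$ near its nominal value, the lower bound persists and a range $O((\rho+1)\log^2N)$ suffices.

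We apply these results to the minimum cost flow problem with generic quadratic costs at the junctions. The exact optimum is reached with range $O(\log N)$ on all networks of bounded degree, and with a range independent of $N$ on networks of uniformly subexponential growth. On a large $d$-dimensional periodic lattice the smallest range is of order $d^2$. If the edge expansion exceeds one, every state variable that is used at all must be known across more than half of the network. An example shows that genericity cannot be omitted.

## 1 Introduction

In this paper we study how much state information is needed to implement a non-separable convex optimization problem by the dynamical system of Aeyels and De Smet [1]. In a flow network with a separable cost, an arc only has to know the commodity levels at its two ends (see also [4, 5]). Non-separable costs are treated in [1, section 9], but there the feedback involves the inverse of the gradient of the cost. In general this inverse couples all arcs, even if the cost only couples arcs that meet at a node. However, the system contains a free map $\tilde\lambda$ from states to Lagrange multipliers. Can this map be chosen to cancel the long-range coupling, and how far must an arc then be able to look?

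Section 2 makes the question precise, and section 3 defines a length $\rho$ by counting variables and optimality conditions. In section 4 we show that $\rho$ gives the smallest range for generic quadratic costs, up to a factor four and an additive constant. Section 5 deals with non-quadratic costs, when either the cost is close to a generic quadratic one or $b$ is close to a nominal value with a generic Hessian at the optimum. In section 6 we estimate $\rho$ for flow networks and construct local maps $\tilde\lambda$ that satisfy the stability conditions of [1].

The approaches we know for general non-separable costs either add controller states [2, 10], or accept an error that decays with the range [14]. Here there are no additional states and the optimum is exact. Section 7 discusses this work and the origin of the ideas that we use.

## 2 Problem formulation

Let $A\in\mathbb R^{N\times M}$, $N\ge2$, have arbitrary rank and no zero column. Its rows are indexed by the set $V$ of *nodes* and its columns by the set $E$ of *variables*. For each node $i$ we are given a set $E_i\subseteq E$ that contains every $k$ with $A_{ik}\ne0$. In the main example, $A$ is an incidence matrix and $E_i$ is the set of arcs at node $i$.

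Two nodes are adjacent if their sets intersect. We assume that the resulting graph is connected, measure all distances and diameters in it, and write $B(i,r)$ for the ball of radius $r$ around $i$. For $X\subseteq V$ set

$$E(X)\triangleq\bigcup_{i\in X}E_i,\qquad E^\circ(X)\triangleq E\setminus E(V\setminus X)\subseteq E(X).$$

We write $\mathbb R^F$ for the space of vectors supported in an index set $F$.

A cost is *local* if $U=\sum_iU_i$, where $U_i$ is a $C^2$ function of the variables in $E_i$, and the Hessian of $U$ is bounded below by a positive multiple of the identity. The Hessian then takes its values in the space $\mathcal Q$ of symmetric matrices $Q$ with $Q_{kl}=0$ unless $k,l\in E_i$ for some $i$. For $Q\in\mathcal Q$ the definitions give

$$Q\,\mathbb R^{E^\circ(X)}\subseteq\mathbb R^{E(X)},\qquad A\,\mathbb R^{E^\circ(X)}\subseteq\mathbb R^{X},\qquad E(B(i,r))\subseteq E^\circ(B(i,r+1)).\tag{1}$$

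For $b\in\operatorname{im}A$, let $y^*(b)$ be the minimizer of $U$ under $Ay=b$. We call $y$ *optimal* if $y=y^*(Ay)$, which is equivalent to

$$\nabla U(y)\in\operatorname{im}A^T.\tag{2}$$

A continuous map $f:\mathbb R^N\to\mathbb R^M$ *implements $U$ on* $\mathcal B\subseteq\operatorname{im}A$ if, for each $b\in\mathcal B$, every solution of

$$\dot x(t)=b-Af(x(t))\tag{3}$$

converges to an equilibrium $x^e$ with $f(x^e)=y^*(b)$. The implementation is *robust* if $\mathcal B=\operatorname{im}A$. It has *range* at most $R$ if, for every $i$, changing $x_i$ alone changes $f(x)$ only on $E(B(i,R))$. In a flow network this means that an arc uses only the levels within distance $R$ of its ends, so the distributed feedback of [1] has range $0$.

We denote the smallest range of a robust implementation by $R(U)$. The feedback may be computed beforehand from $A$ and $U$; the range only restricts what is measured.

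**Remark 1.** Every $x$ is an equilibrium of (3) for $b=Af(x)$, so all values of a robust implementation are optimal. By (2), it therefore has the form $f=\tilde y\circ\tilde\lambda$ used in [1], where $\tilde y(\lambda)\triangleq(\nabla U)^{-1}(A^T\lambda)$.

**Example 1.** Consider a ring in which arc $k$ leads from node $k$ to node $k+1$, with cost $\frac12y^TQy$. Condition (2) reads $a^Ty=0$, where $a=Q\mathbf 1$. If all $a_k$ are positive, then $f_k(x)=(x_k-x_{k+1})/a_k$ is a robust implementation of range $0$, although $Q^{-1}$ may be a full matrix.

## 3 Saturated sets

Let the columns of $Z$ be a basis of $\ker A$. For $Q\in\mathcal Q$ and $X\subseteq V$ define

$$S(Q)\triangleq\{u:Qu\in\operatorname{im}A^T\}=\ker Z^TQ,\qquad S_X(Q)\triangleq S(Q)\cap\mathbb R^{E^\circ(X)}.$$

For a quadratic cost with Hessian $Q$, the space $S_X(Q)$ consists of the adjustments inside $X$ that preserve optimality. By (1), it is the kernel of the map $Z^TQ:\mathbb R^{E^\circ(X)}\to Z^T\mathbb R^{E(X)}$.

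Let $\nu(X)\triangleq\dim Z^T\mathbb R^{E(X)}$. This is also the dimension of the space obtained by restricting the vectors of $\ker A$ to $E(X)$. Then

$$\dim S_X(Q)\ge\sigma(X)\triangleq|E^\circ(X)|-\nu(X),\tag{4}$$

with equality if and only if

$$\mathbb R^{E(X)}\subseteq Q\,\mathbb R^{E^\circ(X)}+\operatorname{im}A^T.\tag{5}$$

Condition (5) says that any violation of (2) on $E(X)$ can be corrected from inside $X$.

We call $X$ *saturated* if $\sigma(Y)\le\sigma(X)$ for all $Y\subseteq X$. If (5) holds for some $Q\in\mathcal Q$, then $X$ is saturated, because $\sigma(Y)\le\dim S_Y(Q)\le\dim S_X(Q)=\sigma(X)$. In particular $V$ is saturated, and we may define

$$\rho\triangleq\min\{r\ge0:\text{ each }k\in E\text{ lies in }E^\circ(X)\text{ for some saturated }X\text{ contained in a ball of radius }r\}.$$

Both $\nu(X)$ and $|E(V\setminus X)|$ are submodular functions of $X$, so

$$\sigma(X\cup Y)+\sigma(X\cap Y)\ge\sigma(X)+\sigma(Y).$$

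Adding a saturated set to any set therefore does not decrease $\sigma$, and unions of saturated sets are saturated. Hence each $B\subseteq V$ has a largest saturated subset $\kappa(B)$. Every maximizer of $\sigma$ among the subsets of $B$ is saturated, so $\kappa(B)$ is the largest maximizer.

We call a positive definite $Q\in\mathcal Q$ *generic* if

(G1) $\dim S_B(Q)=\max_{X\subseteq B}\sigma(X)$ for every $B\subseteq V$,

(G2) no coordinate vanishes identically on $S(Q)$.

**Proposition 1.** *The generic matrices form an open subset of $\mathcal Q$. All other positive definite matrices in $\mathcal Q$ lie in a proper algebraic subset of $\mathcal Q$, and thus in a set of measure zero.*

See section A.1 for the proof. For generic $Q$, (G1) and (4) give

$$S_B(Q)=S_{\kappa(B)}(Q),\qquad\forall B\subseteq V.\tag{6}$$

Moreover, every saturated set $X$ satisfies (5), so there is a linear map $P_X:\mathbb R^{E(X)}\to\mathbb R^{E^\circ(X)}$ with

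$$QP_Xz-z\in\operatorname{im}A^T,\qquad\forall z\in\mathbb R^{E(X)}.\tag{7}$$

## 4 Quadratic cost functions

Let $U$ be quadratic, with generic Hessian $Q$ and unconstrained minimizer $\bar y$. The set of optimal vectors is $\bar y+S(Q)$.

### 4.1 The feedback

For each variable $k$, choose a saturated set $X^k$ of diameter at most $2\rho$ with $k\in E^\circ(X^k)$. This set contains every node $j$ with $k\in E_j$. Let $P$ be the matrix whose $k$th column is $P_{X^k}e_k$. By (7), $QP-I=A^T\Theta$ for some matrix $\Theta$. Define the block matrices

$$W\triangleq\begin{bmatrix}I-PQ&PA^T\end{bmatrix},\qquad\Gamma\triangleq\begin{bmatrix}-\Theta Q&I+\Theta A^T\end{bmatrix}.\tag{8}$$

Direct multiplication gives $QW=A^T\Gamma$, and

$$W\begin{bmatrix}u\\\mu\end{bmatrix}=u,\qquad\Gamma\begin{bmatrix}u\\\mu\end{bmatrix}=\mu,\qquad\text{whenever }Qu=A^T\mu.\tag{9}$$

Hence $\operatorname{im}W=S(Q)$, and all values of the feedback

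$$f(x)\triangleq\bar y+Kx,\qquad K\triangleq W(AW)^T,\tag{10}$$

are optimal.

Each column $w$ of $W$ lies in $\mathbb R^{E^\circ(Y)}$ for some set $Y$ of diameter at most $4\rho+1$:

- For column $l$ of $I-PQ$, take the union of the $X^k$ over all $k$ that belong to a common set $E_j$ with $l$, including $k=l$. Each of these sets contains a node $j$ with $l\in E_j$, and such nodes are pairwise adjacent.
- For column $j$ of $PA^T$, take the union of the $X^k$ over $k\in E_j$. All these sets contain $j$.

By (1), $Aw\in\mathbb R^Y$. Since $K=\sum_ww(Aw)^T$, the range of (10) is at most $4\rho+1$.

### 4.2 Stability

Suppose that a Lipschitz map $f$ takes only optimal values and that, for some $\gamma>0$,

$$(x-x')^TA\bigl(f(x)-f(x')\bigr)\ge\gamma\|x-x'\|^2,\qquad\text{whenever }x-x'\in\operatorname{im}A.\tag{11}$$

Then (3) contracts distances at rate $\gamma$ on each invariant space $x(0)+\operatorname{im}A$. It therefore has a unique, globally exponentially stable equilibrium $x^e$ in that space. Since $Af(x^e)=b$ and $f(x^e)$ is optimal, $f$ is a robust implementation.

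For (10) we have $AK=(AW)(AW)^T$ and

$$\operatorname{im}AW=\operatorname{im}AQ^{-1}A^T=\operatorname{im}A.$$

Thus $AK$ is positive definite on $\operatorname{im}A$, and (11) holds.

### 4.3 The smallest range

The following lower bound does not require the cost to be quadratic or the feedback to be differentiable.

**Proposition 2.** *Let $U$ be a local cost whose Hessian at $y^*(b^0)$ is generic. Every implementation of $U$ on a neighborhood of $b^0$ in $\operatorname{im}A$ has range at least $\rho-1$.*

We prove this in section A.2. Together with the construction above, it gives the main result.

**Theorem 1.** *Every quadratic local cost $U$ with a generic Hessian satisfies*

$$\rho-1\le R(U)\le4\rho+1.$$

*The upper bound is realized by an affine feedback, with exponential convergence.*

**Remark 2.** Let $U$ be any quadratic local cost, generic or not, and let $\eta>0$. Apply theorem 1 to $\frac12(y-y^*(0))^T\hat Q(y-y^*(0))$, where $\hat Q$ is generic and close to the Hessian of $U$. For both costs, the minimizer is $y^*(0)$ plus a linear function of $b$ that depends continuously on the Hessian. We thus obtain a feasible limit within $\eta\|b\|$ of $y^*(b)$, for all $b$, with a range $4\rho+1$ that does not depend on $\eta$. We claim no bound on the gains or the rate of convergence as $\eta\to0$.

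## 5 Non-quadratic cost functions

Let $Q$ be generic, and let $U$ be a local cost with

$$\|\nabla^2U(y)-Q\|\le\varepsilon,\qquad\forall y\in\mathbb R^M.\tag{12}$$

Write $\nabla U(y)=Qy+g(y)$. Then $g$ is $\varepsilon$-Lipschitz. Its Jacobian lies in $\mathcal Q$, so changing $y$ on $E^\circ(X)$ changes $g(y)$ only on $E(X)$. We will make an affine feedback exactly optimal by finitely many rounds of local corrections.

### 5.1 The corrections

Take a family of saturated sets $X$ of diameter at most $D$, such that the sets $E(X)$ cover $E$. Suppose it is colored with $\chi$ colors, such that sets of equal color have disjoint $E(X)$. Let $F_m$ be the union of the $E(X)$ of color $m$, and let $P^{(m)}$ be the direct sum of the corresponding maps $P_X$. Let $p$ bound the norms of all $P_X$, and hence of all $P^{(m)}$. We assume $\varepsilon p\le\frac12$.

Let $K$ be a matrix of range at most $R_0$ with $\operatorname{im}K\subseteq S(Q)$, and let $\bar y$ be the unconstrained minimizer of $U$. Start from $y^0(x)=\bar y+Kx$ and $s^0(x)=g(\bar y)$. For $m=1,\dots,\chi$, solve

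$$z^m=\bigl[s^{m-1}-g(y^{m-1}+P^{(m)}z^m)\bigr]_{F_m}\tag{13}$$

for $z^m\in\mathbb R^{F_m}$, where $[\,\cdot\,]_F$ is the projection on $\mathbb R^F$, and set

$$y^m\triangleq y^{m-1}+P^{(m)}z^m,\qquad s^m\triangleq s^{m-1}-z^m.$$

The right hand side of (13) is a contraction in $z^m$. The solution is therefore unique, and it is $C^1$ in $x$ by the implicit function theorem. We take $f\triangleq y^\chi$.

*Optimality.* Round $m$ makes the residual $s-g(y)$ vanish on $F_m$ and leaves it unchanged elsewhere. The $F_m$ cover $E$, so $s^\chi=g(y^\chi)$. Since $Q\bar y+g(\bar y)=0$, it follows that

$$\nabla U(f(x))=Qy^\chi+s^\chi=QKx+\sum_{m=1}^\chi\bigl(QP^{(m)}z^m-z^m\bigr).\tag{14}$$

By (7), this vector lies in $\operatorname{im}A^T$.

*Range.* The correction for a set $X$ changes $g$ only on $E(X)$, so (13) splits into one equation for each set of color $m$. Suppose that $y^{m-1}$ and $s^{m-1}$ have range at most $R$. By (1), changing $x_i$ affects the equation for $X$ only if $E(X)$ meets $E(B(i,R+1))$. In that case $X$ meets $B(i,R+2)$, and thus lies in $B(i,R+D+2)$. By induction, $f$ has range at most

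$$R_0+\chi(D+2).\tag{15}$$

*Size.* Let $\ell_m$ be the sum of the Lipschitz constants of $z^1,\dots,z^m$. Taking increments in (13) gives

$$(1-\varepsilon p)\operatorname{Lip}(z^m)\le\ell_{m-1}+\varepsilon\bigl(\|K\|+p\ell_{m-1}\bigr).$$

Hence $\ell_m\le4\ell_{m-1}+2\varepsilon\|K\|$, and

$$\ell_\chi\le4^\chi\varepsilon\|K\|.\tag{16}$$

Now take $K$ from (10). The map $f(x)-Kx$ has Lipschitz constant at most $p\ell_\chi$, so $f$ satisfies (11) when $\varepsilon$ is small. It is then a robust implementation.

### 5.2 The choice of the sets

Let $\beta\triangleq\max_i|B(i,2\rho+1)|$. A greedy coloring of the nodes with $\beta$ colors keeps nodes of equal color at distance at least $2\rho+2$. The sets $\kappa(B(i,\rho))$, colored by their centers $i$, are then admissible with $\chi=\beta$ and $D=2\rho$.

For large $\beta$ there is a better choice. Any graph on $N$ nodes can be colored with $O(\log N)$ colors such that each connected component of a color class has diameter $O(\log N)$ [11]. Apply this to the graph that joins nodes at distance at most $2\rho+1$, and unite the sets $\kappa(B(i,\rho))$ over each component. The unions are saturated, and they are admissible with $\chi=O(\log N)$ and $D=O((\rho+1)\log N)$.

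By (15), we can therefore achieve the range

$$R_1\triangleq(\rho+1)\min\{2\beta+4,\ C\log^2N\},$$

where $C$ is an absolute constant.

Finally, let $U$ be any local cost whose Hessian $Q$ at $y^*(b^0)$ is generic, and let $\tau_i$ be the second order Taylor polynomial of $U_i$ at that point. Replace $U_i$ by

$$\tau_i(y)+\phi_i\bigl((y-y^*(b^0))/\delta\bigr)\bigl(U_i(y)-\tau_i(y)\bigr),$$

where $\phi_i$ is a smooth, compactly supported function of the variables in $E_i$, equal to $1$ near the origin. By Taylor's theorem, the Hessian of the second term tends to zero uniformly as $\delta\to0$. For small $\delta$ the new cost is therefore local and satisfies (12). It agrees with $U$ near $y^*(b^0)$, so by (2) it has the same minimizers for $b$ near $b^0$. With proposition 2, this proves the following.

**Theorem 2.** *(a) For each generic $Q$ there is an $\varepsilon>0$ such that every local cost satisfying (12) has $\rho-1\le R(U)\le R_1$.*

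*(b) Every local cost with a generic Hessian at $y^*(b^0)$ can be implemented on some neighborhood of $b^0$ with range at most $R_1$, and on no neighborhood with range below $\rho-1$.*

In (b) the initial state is unrestricted. For families of graphs of bounded degree, the necessary range in both cases stays bounded if and only if $\rho$ does.

## 6 The minimum cost flow problem

From now on $A$ is the incidence matrix of a connected network without loops or parallel arcs, $E_i$ is the set of arcs at node $i$, and $\Delta$ is the maximum degree. The term $U_i$ is then a junction cost, which may contain interactions between all flows that meet at $i$.

Let $\partial X$ be the set of arcs with exactly one end in $X$, and let $c(X)$ be the number of components left after deleting the nodes of $X$. The circulations form a space of dimension $M-N+1$. Those that vanish on $E(X)$ form a space of dimension $(M-|E(X)|)-(N-|X|)+c(X)$. The difference is $\nu(X)$, so

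$$\sigma(X)=|X|-|\partial X|+c(X)-1.\tag{17}$$

The range is thus governed by the scale at which volume catches up with boundary.

### 6.1 Networks of slow growth

Consider the following condition on an integer $r\ge1$:

(H) every ball of radius $r$ has fewer than $(1+1/\Delta)^r$ nodes.

Since $(1+1/\Delta)^{\Delta+1}>e$, every network satisfies (H) with $r=\lceil(\Delta+1)\ln N\rceil$. Suppose instead that a family of networks has *uniformly subexponential growth*, meaning that $|B(i,s)|\le\varphi(s)$ for all $i$ and $s$, for one function $\varphi$ with $\varphi(s)^{1/s}\to1$. Then $\Delta<\varphi(1)$, and (H) holds with an $r$ that depends only on $\varphi$.

**Proposition 3.** *Under (H), there are saturated sets $X_i$ with $B(i,1)\subseteq X_i\subseteq B(i,r)$ such that, for all $Q\in\mathcal Q$ outside a proper algebraic subset,*

$$\mathbb R^{E(X_i)}\subseteq Q\,\mathbb R^{E^\circ(X_i)}+A^T\mathbb R^{B(i,r)},\qquad\forall i\in V.\tag{18}$$

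*In particular, $\rho\le r$.*

The proof is in section A.3. Condition (18) is stronger than (5), and it allows us to make the multipliers local as well.

### 6.2 The multiplier map

We say that $\tilde\lambda$ has range at most $R$ if each $\tilde\lambda_j$ depends only on levels within distance $R$ of $j$. We call $\tilde\lambda$ *strongly monotone* if it is $C^1$ and the symmetric part of its Jacobian is uniformly positive definite. This implies the conditions (C) of [1].

By [1, theorem 3], for a constraint matrix of full row rank and a strongly convex $C^2$ cost, every strongly monotone $\tilde\lambda$ makes $\tilde y\circ\tilde\lambda$ a robust implementation. The same holds for an incidence matrix. To see this, let the columns of $O$ be an orthonormal basis of $\operatorname{im}A$, write $x=x(0)+O\xi$, and apply the result to the matrix $O^TA$ and the map $\xi\mapsto O^T\tilde\lambda(x(0)+O\xi)$.

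Let $Q$ be generic and satisfy (18). Choose the maps $P_{X_i}$, together with linear maps $\Theta_i:\mathbb R^{E(X_i)}\to\mathbb R^{B(i,r)}$, such that

$$QP_{X_i}z-z=A^T\Theta_iz.$$

Let $p$ bound the norms of all these maps. Each of them can be computed from the entries of $Q$ near a single node.

In (8), take $P_{X_i}e_k$ and $\Theta_ie_k$ as the $k$th columns of $P$ and $\Theta$, where $i$ is the start node of arc $k$. Now set

$$\Lambda\triangleq\Gamma\Gamma^T,\qquad K\triangleq W\Gamma^T,\qquad\text{so that}\qquad QK=A^T\Lambda.$$

Corresponding columns of $W$ and $\Gamma$ are supported in $E^\circ(Y)$ and $Y$ respectively, where $Y$ is a union of balls of radius $r$ whose centers are at most $3$ apart. Hence $K$ and $\Lambda$ have range at most $2r+3$.

By (9), the vector $v=(Q^{-1}A^Tx,\,x)$ satisfies $\Gamma v=x$. Therefore $\|x\|^2\le\|\Gamma^Tx\|\,\|v\|$, and

$$\Lambda\ge\gamma_0I,\qquad\gamma_0\triangleq\bigl(1+\|Q^{-1}A^T\|^2\bigr)^{-1}.$$

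For a quadratic cost, $\tilde\lambda(x)=\Lambda x$ is thus strongly monotone, and $\tilde y(\Lambda x)=\bar y+Kx$.

For a cost satisfying (12), apply section 5.1 to this $K$ and the sets $X_i$. Color these greedily with $\chi=\max_i|B(i,2r+1)|$ colors, as in section 5.2. Equation (14) becomes $\nabla U(f(x))=A^T\tilde\lambda(x)$, with

$$\tilde\lambda(x)\triangleq\Lambda x+\sum_m\Theta^{(m)}z^m(x),$$

where $\Theta^{(m)}$ is the direct sum of the $\Theta_i$ of color $m$. The argument for (15), with $D=2r$, bounds the ranges of both $f$ and $\tilde\lambda$.

By (16), $\tilde\lambda$ is strongly monotone if $\varepsilon p\le\frac12$ and $p\,4^\chi\varepsilon\|K\|<\gamma_0$. The number of non-zero entries in any row or column of $P$ and $\Theta$ is bounded in terms of $r$ and $\Delta$, and $\|A\|^2\le2\Delta$. Hence $\|K\|$ is bounded in terms of $r$, $\Delta$, $p$ and $\|Q\|$. We have shown:

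**Theorem 3.** *Assume (H). For every positive definite $Q\in\mathcal Q$ outside a proper algebraic subset, the following hold.*

*(a) Every quadratic cost with Hessian $Q$ has a robust implementation $\tilde y\circ\tilde\lambda$ with $\tilde\lambda$ linear and strongly monotone, such that both $\tilde\lambda$ and $\tilde y\circ\tilde\lambda$ have range at most $2r+3$.*

*(b) There is an $\varepsilon>0$, depending only on $r$, $\Delta$, $p$, $\|Q\|$ and $\|Q^{-1}\|$, such that every local cost satisfying (12) has a robust implementation with $\tilde\lambda$ strongly monotone and both ranges bounded in terms of $r$ and $\Delta$.*

In particular, almost every quadratic local cost has $R(U)=O(\Delta\log N)$ on any network, and $R(U)=O(1)$ under uniformly subexponential growth.

### 6.3 Lattices and expanders

We say that the edge expansion exceeds one if $|\partial Y|>|Y|$ whenever $0<|Y|\le N/2$. For a sufficiently large fixed degree there are arbitrarily large networks with this property [9].

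**Proposition 4.** *(a) On the periodic lattice $\mathbb Z_n^d$, with $d\ge2$ and $n\ge2d^2+2$, we have $d^2/2\le\rho\le d^2$.*

*(b) If the edge expansion exceeds one, then $\sigma(X)<0$ whenever $0<|X|\le N/2$.*

Both parts are proved in section A.4. In case (b), (G1) gives $S_B(Q)=\{0\}$ whenever $|B|\le N/2$. On the other hand, for a quadratic cost any two values of a robust implementation differ by an element of $S(Q)$. Since a ball of radius $R+1$ has at most $\Delta^{R+2}$ nodes, we arrive at the following.

**Theorem 4.** *Let $U$ be a quadratic local cost with a generic Hessian.*

*(a) On $\mathbb Z_n^d$, with $d\ge2$ and $n\ge2d^2+2$,*

$$\tfrac12d^2-1\le R(U)\le4d^2+1.$$

*(b) Suppose the edge expansion exceeds one. In any robust implementation, a level that influences some flow influences a set of arcs touching more than $N/2$ nodes. In particular, $R(U)\ge\log_\Delta(N/2)-2$.*

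The bound $O(\log N)$ for networks of bounded degree is therefore of the right order.

### 6.4 Non-generic cost functions

Separable costs have range $0$, so the lower bound in theorem 1 needs a genericity assumption. The upper bound needs one too.

**Example 2.** Let $k$ and $l$ be distinct arcs of a cycle. After changing signs, we may assume that the cycle is oriented consistently. Consider the local cost

$$U(y)=\tfrac12y_k^2+\tfrac12y_l^2+\tfrac12\sum_{\substack{a,a'\text{ consecutive}\\\text{on the cycle}}}(y_a-y_{a'})^2+\tfrac12\sum_{a\text{ off the cycle}}y_a^2.$$

The unit circulation $h$ on the cycle satisfies $Qh=e_k+e_l$. By (2), every robust implementation has $f_k+f_l=0$.

The coordinate $y_k$ does not vanish identically on $S(Q)$. Otherwise $e_k\in S(Q)^\perp=Q\ker A$, so $e_k=Qh'$ for a circulation $h'$. This circulation would vanish off the cycle and hence be a multiple of $h$, which is impossible.

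Thus $f_k$ is not constant, and some level influences both $f_k$ and $f_l$. In a 2-connected network any two arcs lie on a common cycle. Every such network therefore carries a quadratic local cost with $R(U)\ge\frac12\operatorname{diam}V-1$.

**Remark 3.** Add the term $\sum_{a,a'}\delta_{aa'}\sin y_a\sin y_{a'}$ to this cost, with a small matrix $\delta\in\mathcal Q$ chosen to make the Hessian at $y^*(0)=0$ generic. The added gradient is bounded, so $f_k+f_l$ is bounded in any robust implementation. For each $u\in S(Q)$, the optimal vector $(\nabla U)^{-1}(Qu)$ lies within a fixed distance of $u$, so $f_k$ is unbounded. Again $f_k$ and $f_l$ must depend on a common level. The restriction to a neighborhood of $b^0$ in theorem 2(b) therefore cannot be dropped.

## 7 Relation with other locality results

If the controller may have states of its own, a local cost can be minimized by the primal-dual dynamics of [2], which only use neighboring information. A general theory of dynamic controllers with optimal steady states is given in [10]. Our lower bounds concern the memoryless setting of [1].

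Decay of sensitivity, studied in [13] for network flows and in [14] for general graph-structured problems, leads to local approximations. For a well-conditioned Hessian, the estimates of [14] allow its inverse to be truncated at a distance of order $\log(1/\eta)$, with entrywise error $\eta$. This requires no genericity and keeps the gains bounded, but it does not give the exact optimum.

Several ideas in our proofs have precedents. Finding local solutions by comparing the numbers of unknowns and equations on a set with small boundary is Tamari's argument for amenable groups, reproduced in Kielak's appendix to [3]. Conversely, [3] uses generic matrices on non-amenable groups to exclude finitely supported solutions. The local right inverse in sections 4.1 and 6.2 is a discrete counterpart of Gromov's theorem that generic underdetermined differential operators have differential right inverses [8, section 2.3.8]. Sparse bases for the kernels of generic matrices are studied in [6], and the use of matroid intersection to compute generic ranks follows [12].

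In our problem $A$ is fixed and $Q$ is symmetric, and the local solutions have to span the entire space $S(Q)$. To our knowledge, the two-sided estimate of the scale at which they do so is new, as are its consequences for feedback.

## 8 Conclusion

A cost need not be separable to have an exact, memoryless and distributed implementation. For generic quadratic local costs, the smallest range lies between $\rho-1$ and $4\rho+1$. The same number controls the range for costs close to these, and for general local costs near an optimum with a generic Hessian.

In a flow network, $\rho$ is determined by a comparison of volume and boundary. It is bounded under uniformly subexponential growth and at most logarithmic under bounded degree. When the edge expansion exceeds one, a generic quadratic cost admits no local adjustment that preserves optimality.

## References

[1] D. Aeyels and F. De Smet. A dynamical system implementation for linear and convex optimization problems. SYSTeMS Research Group, Ghent University.

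[2] K. J. Arrow, L. Hurwicz, and H. Uzawa. *Studies in Linear and Non-Linear Programming*. Stanford University Press, 1958.

[3] L. Bartholdi. Amenability of groups is characterized by Myhill's theorem. With an appendix by D. Kielak. arXiv:1605.09133, 2016.

[4] D. Bauso, F. Blanchini, L. Giarré, and R. Pesenti. The linear saturated decentralized strategy for constrained flow control is asymptotically optimal. *Automatica*, 49:2206–2212, 2013.

[5] F. Blanchini, C. A. Devia, G. Giordano, R. Pesenti, and F. Rosset. Fair and sparse solutions in network-decentralised flow control. *IEEE Control Systems Letters*, 2022.

[6] R. A. Brualdi, S. Friedland, and A. Pothen. The sparse basis problem and multilinear algebra. Report CS-93-40, University of Waterloo, 1993.

[7] J. Edmonds. Submodular functions, matroids, and certain polyhedra. In *Combinatorial Structures and Their Applications*, pages 69–87. Gordon and Breach, 1970.

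[8] M. Gromov. *Partial Differential Relations*. Springer, 1986.

[9] S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the American Mathematical Society*, 43:439–561, 2006.

[10] L. S. P. Lawrence, J. W. Simpson-Porco, and E. Mallada. Linear-convex optimal steady-state control. arXiv:1810.12892, 2018.

[11] N. Linial and M. Saks. Low diameter graph decompositions. *Combinatorica*, 13:441–454, 1993.

[12] L. Lovász. Singular spaces of matrices and their application in combinatorics. *Boletim da Sociedade Brasileira de Matemática*, 20:87–99, 1989.

[13] P. Rebeschini and S. Tatikonda. Locality in network optimization. arXiv:1509.06246, 2015.

[14] S. Shin, M. Anitescu, and V. M. Zavala. Exponential decay of sensitivity in graph-structured nonlinear programs. arXiv:2101.03067, 2021.

## A Appendix

### A.1 Proof of proposition 1

Fix $B\subseteq V$, and let $H$ be the matrix that restricts a vector to $E^\circ(B)$. Then

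$$\dim S_B(Q)=|E^\circ(B)|-\operatorname{rank}Z^TQH^T.$$

By (4), this is at least $\max_{X\subseteq B}\sigma(X)$ for every $Q\in\mathcal Q$. We construct one $Q\in\mathcal Q$ for which equality holds.

For each node $i$, choose $2|E_i|$ vectors in $\mathbb R^{E_i}$, any $|E_i|$ of which form a basis of that space. Denote all these vectors together by $v_\alpha$, $\alpha\in J$. By the matroid intersection theorem [7], there are sets $J_0,J_1\subseteq J$ such that both families $(Z^Tv_\alpha)_{\alpha\in J_0}$ and $(Hv_\alpha)_{\alpha\in J_0}$ are linearly independent, and

$$|J_0|=\dim\operatorname{span}\{Z^Tv_\alpha:\alpha\in J_1\}+\dim\operatorname{span}\{Hv_\alpha:\alpha\notin J_1\}.$$

Let $X$ consist of the nodes $i$ that have at least $|E_i|$ of their indices in $J_1$. Every other node $i$ has at least $|E_i|$ indices outside $J_1$. Therefore

$$\begin{aligned}|J_0|&\ge\nu(X)+|E^\circ(B)\cap E(V\setminus X)|\\&\ge\nu(X\cap B)+|E^\circ(B)|-|E^\circ(X\cap B)|\\&=|E^\circ(B)|-\sigma(X\cap B).\end{aligned}$$

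The matrix $Q=\sum_{\alpha\in J_0}v_\alpha v_\alpha^T$ lies in $\mathcal Q$, and $Z^TQH^T$ has rank $|J_0|$. Hence $\dim S_B(Q)\le\sigma(X\cap B)$, as required.

Condition (G1) thus says that finitely many matrices, each linear in $Q$, have their largest possible rank. It is an open condition, and it holds outside a proper algebraic subset of $\mathcal Q$. This part of the proof, like the construction of $\kappa$, remains valid if $A$ has zero columns, provided the $E_i$ cover $E$.

For invertible $Q$, condition (G2) says that $\operatorname{adj}(Q)A^T$ has no zero row. The entries of this matrix are polynomials in $Q$, and the condition holds at $Q=I$ because $A$ has no zero column. So (G2) is also open and fails only on a proper algebraic subset.

### A.2 Proof of proposition 2

Let $Q^0$ be the Hessian at $y^*(b^0)$. By the implicit function theorem, applied to $Z^T\nabla U(y)=0$ and $Ay=b$, the map $y^*$ is $C^1$ and its derivative at $b^0$ has image $S(Q^0)$. By (G2), no component of $y^*$ is constant near $b^0$.

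Choose a ball $\mathcal G\subset\mathcal Q$ around $Q^0$ that consists of generic matrices, and a ball $\mathcal Y$ around $y^*(b^0)$ on which the Hessian lies in $\mathcal G$. Let $f$, of range $R$, implement $U$ on an open ball $\mathcal B$ of $\operatorname{im}A$ around $b^0$. Shrink $\mathcal B$ so that $y^*(\mathcal B)\subseteq\mathcal Y$.

The set $\Omega\triangleq\{x:Af(x)\in\mathcal B\}$ is open in $\mathbb R^N$. Each $x\in\Omega$ is a constant solution of (3) for $b=Af(x)$, so $f(x)=y^*(Af(x))$. Since there is an equilibrium for every $b\in\mathcal B$, we have $f(\Omega)=y^*(\mathcal B)$.

Suppose that $R+1<\rho$. Then some variable $k$ lies in none of the sets $E^\circ(\kappa(B(i,R+1)))$. Let $x,x'\in\Omega$ differ only in coordinate $i$, and set

$$u\triangleq f(x')-f(x),\qquad\bar Q\triangleq\int_0^1\nabla^2U(f(x)+tu)\,dt\in\mathcal G.$$

By (1), $u$ is supported in $E^\circ(B(i,R+1))$. By (2),

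$$\bar Qu=\nabla U(f(x'))-\nabla U(f(x))\in\operatorname{im}A^T.$$

Hence $u\in S_{B(i,R+1)}(\bar Q)$, and (6) gives $u_k=0$.

It follows that $f_k$ is constant on every open coordinate box contained in $\Omega$. Countably many such boxes cover $\Omega$, so $f_k(\Omega)$ is countable. But $f_k(\Omega)=y_k^*(\mathcal B)$ contains an interval, which is a contradiction.

### A.3 Proof of proposition 3

Fix $i$, and let $\hat A$ be obtained from $A$ by setting the rows outside $B(i,r)$ equal to zero. Then $\operatorname{im}\hat A^T=A^T\mathbb R^{B(i,r)}$. Keeping the sets $E_j$, define $\hat\nu$ and $\hat\sigma$ from $\hat A$. Let $X=X_i$ be the largest maximizer of $\hat\sigma$ among the subsets of $B(i,r)$.

By section A.1, applied to $\hat A$, condition (5) holds for $\hat A$ and $X$ when $Q$ lies outside a proper algebraic subset. This is (18). It implies (5) for $A$, so $X$ is also saturated for $A$.

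It remains to show that $B(i,1)\subseteq X$. Suppose that $j\in B(i,1)\setminus X$, and let $Y_s$ be the ball of radius $s$ around $j$ in the network with $X$ deleted. For $s<r$, the set $Y=Y_s$ is connected and contained in $B(i,r)$. Let $a$ be the number of arcs inside $Y$, and $a'$ the number of arcs between $Y$ and $V\setminus(X\cup Y)$.

Adding $Y$ to $X$ increases $|E^\circ|$ by at least $a$. The increase of $\hat\nu$ is the dimension of the space obtained by taking the vectors of $\ker\hat A$ that vanish on $E(X)$ and restricting them to these $a+a'$ arcs. The restrictions satisfy the conservation equations at the nodes of $Y$, which have rank at least $|Y|-1$ because $Y$ is connected. By the maximality of $X$,

$$-1\ge\hat\sigma(X\cup Y)-\hat\sigma(X)\ge a-(a+a'-|Y|+1).$$

Thus $a'\ge|Y_s|$. Each of these $a'$ arcs has an end in $Y_{s+1}\setminus Y_s$, so $|Y_{s+1}|\ge(1+1/\Delta)|Y_s|$. Consequently

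$$|B(j,r)|\ge|Y_r|\ge(1+1/\Delta)^r,$$

which contradicts (H). Hence $B(i,1)\subseteq X_i$. In particular $E_i\subseteq E^\circ(X_i)$ for every $i$, and $\rho\le r$.

### A.4 Proof of proposition 4

Let $X\neq\emptyset$, let $G_0$ be a component of the network with $X$ deleted, and set $X'\triangleq V\setminus G_0\supseteq X$. The set $\partial X$ is the disjoint union of the boundaries of the $c(X)$ components, and each of these is non-empty. By (17),

$$\sigma(X)\le|X|-|\partial G_0|\le|X'|-|\partial X'|.\tag{19}$$

**(a)** We use cubes with $2d$ nodes per side and balls of radius at most $d^2$. Since $d\ge2$ and $n\ge2d^2+2$, the complement of such a set is connected and meets every coordinate line. If $X$ lies in such a set, we can therefore choose $X'$ in the same set. Every coordinate line that meets $X'$ then contains at least two arcs of $\partial X'$.

For a non-empty subset $X$ of a cube, at least $|X'|/(2d)$ lines in each of the $d$ directions meet $X'$. Hence $|\partial X'|\ge|X'|$, and $\sigma(X)\le0$ by (19). The cube itself has $(2d)^d$ nodes and $(2d)^d$ boundary arcs, so it has $\sigma=0$ and is saturated. Every arc lies in a cube, and every cube lies in a ball of radius $d^2$. Thus $\rho\le d^2$.

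For the lower bound, take a non-empty saturated set $X$ in a ball of radius $\rho$, and identify this ball with $\{v\in\mathbb Z^d:\|v\|_1\le\rho\}$. Since $\sigma(X)\ge\sigma(\emptyset)=0$, (19) gives $|\partial X'|\le|X'|$. The total number $m$ of coordinate lines meeting $X'$ is therefore at most $|X'|/2$.

Let these lines contain $t_1,\dots,t_m$ points of $X'$, so that $\sum_jt_j=d|X'|$. The absolute values of $t$ distinct integers add up to at least $(t^2-1)/4$. Applying this to the running coordinate on each line, and then using the Cauchy–Schwarz inequality, we get

$$\rho|X'|\ge\sum_{v\in X'}\|v\|_1\ge\sum_{j=1}^m\frac{t_j^2-1}{4}\ge\frac14\left(\frac{d^2|X'|^2}{m}-m\right)\ge\left(\frac{d^2}{2}-\frac18\right)|X'|.$$

Since $2\rho$ and $d^2$ are integers, $2\rho\ge d^2$.

**(b)** Let $0<|X|\le N/2$. If some component $G_0$ has at least $N/2$ nodes, then $0<|X'|\le N/2$, and (19) gives $\sigma(X)<0$. Otherwise every component has more boundary arcs than nodes, so $|\partial X|\ge N-|X|+c(X)$. Then (17) gives $\sigma(X)\le2|X|-N-1<0$.
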